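\documentclass[11pt,reqno]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bt}{{\boldsymbol{\theta}}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Lip}{\operatorname{Lip}}

\title[A Short Proof of Consistency]{Path-Dependent SDEs: A Short Proof of Consistency for Expected Signature Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

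\begin{document}

\begin{abstract}
We give a short proof of the theorem of Semnani, Guan, Robeva and Lee that the Expected Signature Matching Method is consistent for linear signature SDEs, including their explicit bound on the number of Picard iterations. The lifted vector field of such an equation is quadratic, so any finite number of its Picard iterations form a single polynomial flow. We bound this flow by Cauchy's inequality, with a constant that does not depend on the number of iterations. In one norm, the bound shows that the estimator is well-defined. In another, it shows that the iterations converge faster than any geometric sequence. Consistency then follows from Brouwer's fixed point theorem.
\end{abstract}

\maketitle

\section{Introduction}

Many random systems have memory: their drift and diffusion depend on the whole trajectory so far. One way to model this is to summarize the past of a process $Y$ by its \emph{path signature} $\bY_t$, the sequence of its iterated integrals over $[0,t]$. This leads to the \emph{linear signature SDEs} of~\cite{CST},
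\begin{equation}\label{eq:sde}
 dY_t=A_\theta(\bY_t)\,dt+B_\theta(\bY_t)\circ dW_t,
\end{equation}
whose coefficients are linear functionals of the signature.

Semnani, Guan, Robeva and Lee~\cite{SGRL} estimate $\theta$ by the \emph{Expected Signature Matching Method}, which Papavasiliou and Ladroue~\cite{PL} introduced for path-independent equations. After restricting to an event on which the noise is bounded, one approximates the expected signature $P(\theta)$ of the solution by the expectation $P_r(\theta)$ of the $r$th Picard iteration, which is a polynomial in $\theta$. One then solves $P_r(\theta)=\widehat P_N$, where $\widehat P_N$ is the corresponding average over $N$ observed trajectories. The main result of~\cite{SGRL}, their Theorem~5.11, is that this method is consistent. In this article, we prove that theorem in full without using any intermediate result of~\cite{SGRL}. The argument has two steps.\medskip

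\textbf{Convergence of Picard Iterations.}
The main difficulty is to control the Picard iterations uniformly in the parameter and in the noise. In~\cite[Proposition 4.1]{SGRL}, this is done by reopening the proof of the Universal Limit Theorem~\cite{LCL} and following the Lipschitz norms of three auxiliary vector fields through the rough integration estimates. A separate double induction on shuffles~\cite[Theorem 5.4]{SGRL} gives the polynomial dependence on $\theta$.

We instead view the iterations $0,\ldots,R$ as one quadratic ordinary differential equation. Its Taylor expansion terminates, which gives the polynomial dependence. A single estimate for its flow (Theorem~\ref{thm:doubling}) gives both boundedness and convergence. The outcome is Theorem~\ref{thm:picard}, which we summarize as follows.

\begin{theorem}[Informal]
For small enough noise, the Picard iterations are bounded. Under any noise threshold which keeps them bounded, they are polynomials in $\theta$, and they converge to the solution at rate $O(\lambda^{-r})$ for every $\lambda>1$, uniformly in the noise and locally uniformly in $\theta$.
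\end{theorem}

Fast convergence is itself known: Lyons and Yang~\cite{LY} prove factorial decay of the Picard differences for general rough differential equations, using a calculus of cocyclic one-forms. Our contribution is the elementary argument, which draws on several earlier ideas. Theorem~\ref{thm:doubling} is an a priori bound of the type due to Davie~\cite{Davie}, and the passage from short intervals to longer ones follows his approach; see also~\cite[Chapter 10]{FV}, and~\cite{BGLY} for dimension-free estimates. Treating rescaled Picard differences as extra unknowns goes back to Lyons~\cite[Chapter 5]{LCL}. A complex scaling parameter is used in~\cite{BZ,FZ} to sum the Taylor series of a solution that has already been constructed. Here, complex scaling produces the a priori bound itself, and takes the place of the usual remainder calculations.\medskip

\textbf{Consistency by a Fixed Point.}
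Once $P_r$ converges uniformly to $P$, a root of the estimating equation is a fixed point of a Newton map on a small ball. This gives Theorem~\ref{thm:main}.

\begin{theorem}[Informal]
If $P$ has an invertible derivative at the true parameter $\theta_0$, then with probability one, each ball $B_\varepsilon(\theta_0)$ contains a root of $P_r(\theta)=\widehat P_N$ once $r$ and $N$ are large. For small $\varepsilon$, an explicit number of iterations of order $\log(1/\varepsilon)$ is enough.
\end{theorem}

The use of Brouwer's theorem to find consistent roots is classical; see Aitchison and Silvey~\cite{AS}. The proof in~\cite{SGRL} rests on a variant of the closely related theorem of Miranda, so the saving in this step is that no Miranda domains, boundary partitions or sign conditions have to be constructed.\medskip

Section~\ref{sec:prelim} lists the standard facts we use. The two steps are carried out in Sections~\ref{sec:picard} and~\ref{sec:esmm}. Appendix~\ref{apx:notation} collects notation, and Appendix~\ref{apx:proofs} proves two routine lemmas.

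\section{Preliminaries}\label{sec:prelim}

Fix $T>0$ and $\gamma>p\ge1$, and put $\kappa\coloneqq\lfloor p\rfloor$. Let $U=\R^{n+1}$, with coordinates indexed by $0,\ldots,n$. For a continuous path $X:[0,T]\to U$ of bounded variation and a word $J=(j_1,\ldots,j_k)$ of length $|J|=k$, write
\[
 \bX^J_{s,t}\coloneqq\int_{s<t_1<\cdots<t_k<t}dX^{j_1}_{t_1}\cdots dX^{j_k}_{t_k},\qquad \bX^\emptyset_{s,t}\coloneqq1.
\]
The words of length $k$ give a tensor $\bX^k_{s,t}\in U^{\otimes k}$, which we measure in the Euclidean norm. The space $G\Omega_p(U)$ of \emph{geometric $p$-rough paths} is the closure of these lifts in the metric
\[
 d_p(\bX,\widetilde\bX)\coloneqq\max_{1\le k\le\kappa}\ \sup_{(t_i)}\Big(\sum_i\|\bX^k_{t_{i-1},t_i}-\widetilde\bX^k_{t_{i-1},t_i}\|^{p/k}\Big)^{1/p},
\]
where $(t_i)$ runs over partitions of $[0,T]$. In particular, bounded variation paths are dense in each open ball $\Omega_\xi\coloneqq\{\bX\in G\Omega_p(U):d_p(\bX,\zero)<\xi\}$. Using partitions of $[s,t]$, we measure the local size of $\bX$ by
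\[
 h(s,t)\coloneqq\Big(\frac1\kappa\sum_{k=1}^\kappa\ \sup_{(t_i)}\sum_i\|\bX^k_{t_{i-1},t_i}\|^{p/k}\Big)^{1/p}\le d_p(\bX,\zero).
\]

The following standard facts underlie the definition of the estimator.

\begin{theorem}\label{thm:standard}\leavevmode
\begin{enumerate}
\item \cite[Section 3.3]{LQ} The function $h^p$ is continuous, vanishes on the diagonal, and satisfies $h(s,u)^p+h(u,t)^p\le h(s,t)^p$ for $s\le u\le t$.
\item \cite[Theorems 3.7 and 3.10]{LCL} For every word $J$, the map $X\mapsto\bX^J_{s,t}$ extends continuously to $G\Omega_p(U)$. Moreover, $|\bX^J_{s,t}|\le c_{|J|}\,h(s,t)^{|J|}$, where $c_k$ depends only on $k$ and $p$.
\item \cite[Theorems 4.12 and 5.3]{LCL} Fix a $\Lip(\gamma)$ vector field $F$ and an initial value. The solution of $dY=F(Y)\,d\bX$ and each of its Picard iterations, evaluated at any time $t$, are continuous functions of $\bX\in G\Omega_p(U)$. For bounded variation paths, they agree with their classical counterparts.
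\end{enumerate}
\end{theorem}

We use (3) only to pass from bounded variation paths to rough paths. We do not use any known result on the convergence of rough Picard iterations.

\begin{lemma}\label{lem:split}
For every integer $L\ge1$, any interval $[s,t]\subset[0,T]$ has a subdivision $s=t_0\le\cdots\le t_L=t$ with $h(t_{i-1},t_i)\le L^{-1/p}h(s,t)$ for all $i$.
\end{lemma}
\begin{proof}
See Appendix~\ref{apx:proofs}.
\end{proof}

\section{Picard Iterations of Signature SDEs}\label{sec:picard}

We first recall the model of~\cite[Section 4]{SGRL}, written so as to display its quadratic structure. We then study all of its Picard iterations at once.

\subsection{The Lifted Equation}
Let $V=\R^{m+1}$ have basis $e_0,\ldots,e_m$, and let $\tV=\bigoplus_{k=0}^qV^{\otimes k}$ be the truncated tensor algebra, with unit $\one$. A parameter $\bt\in\Theta$ is an array of elements $\theta_{i,j}\in\tV$, where $1\le i\le m$ and $0\le j\le n$. Both $\tV$ and $\Theta$ carry the Euclidean norm. To make the zeroth coordinate of the solution equal to time, set $\theta_{0,0}\coloneqq\one$ and $\theta_{0,j}\coloneqq0$ for $j\ge1$.

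With $X=(t,W)$, equation~\eqref{eq:sde} reads $dY^i=\sum_j\langle\theta_{i,j},\bY\rangle\,dX^j$. Since $d\bY=\bY\otimes dY$, the truncated signature solves
\begin{equation}\label{eq:lifted}
 d\bY_t=\sum_{j=0}^nG_j(\bY_t,\bY_t)\,dX^j_t,\quad\bY_0=\one,\qquad\text{where}\quad G_j(y,z)\coloneqq y\otimes\sum_{i=0}^m\langle\theta_{i,j},z\rangle e_i.
\end{equation}
We extend $G_j$ bilinearly to the complexification $\tV_{\mathbb C}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:G}
 \|G_j(y,z)\|\le(1+\|\bt\|)\,\|y\|\,\|z\|.
\end{equation}

For $M>0$, the vector field in~\eqref{eq:lifted} is replaced in~\cite{SGRL} by a $\Lip(\gamma)$ vector field $\bF_{\bt,M}$ which agrees with it on $\{y\in\tV:y^\emptyset=1,\ \|y\|\le M\}$. Any such modification will do here, for instance multiplication by a smooth cutoff. We denote its solution by $\bY_{\bt,M}$ and its Picard iterations by $\bY_{\bt,M}(r)$. For $X$ of bounded variation, these are given by
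\begin{equation}\label{eq:picard}
 \bY_{\bt,M}(0)_t=\one,\qquad\bY_{\bt,M}(r+1)_t=\one+\int_0^t\bF_{\bt,M}\big(\bY_{\bt,M}(r)_u\big)\,dX_u.
\end{equation}
The estimator is defined using a bound on the noise under which the iterations never see the modification.

\begin{definition}\label{def:admissible}
A pair of non-increasing functions $\cN,\cM:[0,\infty)\to(0,\infty)$ is \emph{admissible} if
\[
 \|\bY_{\bt,\cM(\|\bt\|)}(r)_t\|\le\cM(\|\bt\|)\quad\text{for all }\bt\in\Theta,\ \bX\in\Omega_{\cN(\|\bt\|)},\ r\ge0,\ t\in[0,T].
\]
Given such a pair, we take $M=\cM(\|\bt\|)$ and write simply $\bY_\bt$ and $\bY_\bt(r)$.
\end{definition}

The consistency theorem of~\cite{SGRL} is stated for one pair $(\cN,\cM)$, which is chosen in their Proposition~4.1 to have this property among others. We will prove that admissible pairs exist, and that consistency holds for every one of them.

\subsection{Picard Iterations as a Polynomial Flow}
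Fix $\bt\in\Theta$, a path $X$ of bounded variation, and an integer $R\ge0$. Let $\cE\coloneqq(\tV_{\mathbb C})^{R+1}$. We write its elements as $y=(y_0,\ldots,y_R)$, with the convention that $y_r=0$ for $r<0$. Define bilinear maps $\Gamma_j:\cE\times\cE\to\cE$, and an equation in $\cE$, by
\[
 \Gamma_j(y,z)_r\coloneqq G_j(y_{r-1},z_{r-1}),\qquad dy=\sum_{j=0}^n\Gamma_j(y,y)\,dX^j.
\]
This system is triangular, so successive integration gives a unique global solution from any initial value. Its flow $\phi_{s,t}:\cE\to\cE$ therefore satisfies $\phi_{u,t}\circ\phi_{s,u}=\phi_{s,t}$. The components of
\[
 Z_t=(Z(0)_t,\ldots,Z(R)_t)\coloneqq\phi_{0,t}(\one,\ldots,\one)
\]
are the Picard iterations of the unmodified equation~\eqref{eq:lifted}. They do not depend on $R$, and $Z(r)^\emptyset_t=1$ because $G_j$ has no component at level zero. Hence, by induction on $r$,
\begin{equation}\label{eq:agree}
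 \text{the sequences }(Z(r))_{r\ge0}\text{ and }(\bY_{\bt,M}(r))_{r\ge0}\text{ coincide if either is bounded by }M.
\end{equation}

For $b>0$, we call a norm on the complex vector space $\cE$ a \emph{$b$-norm} if $\|\Gamma_j(y,z)\|\le b\|y\|\|z\|$ for all $j,y,z$. The next lemma says that the Chen--Fliess series~\cite{Fliess} of $\phi$ is a finite sum.

\begin{lemma}\label{lem:expansion}
We have
\[
 \phi_{s,t}(y)=\sum_{|J|<2^R}f_J(y)\,\bX^J_{s,t},\qquad f_\emptyset(y)=y,
\]
where $f_J(y)$ is independent of $X$, polynomial in $(\bt,y)$, and homogeneous of degree $|J|+1$ in $y$. In every $b$-norm, $\|f_J(y)\|\le|J|!\,b^{|J|}\|y\|^{|J|+1}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{apx:proofs}.
\end{proof}

\subsection{A Doubling Estimate}
Summing the bounds in Lemma~\ref{lem:expansion} controls the flow only below a threshold which shrinks as $R$ grows. We remove the dependence on $R$ by showing that any small threshold can be doubled.

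\begin{theorem}\label{thm:doubling}
There is a constant $\delta>0$, depending only on $p$ and $n$, such that in every $b$-norm,
\[
 b\,\|y\|\,h(s,t)\le\delta\quad\Longrightarrow\quad\|\phi_{s,t}(y)\|\le2\|y\|.
\]
\end{theorem}
\begin{proof}
Call $a\coloneqq b\|y\|h(s,t)$ the \emph{size} of the triple $(y,s,t)$, and put $v_k\coloneqq\sum_{|J|=k}f_J(y)\bX^J_{s,t}$ for $k<2^R$. By Lemma~\ref{lem:expansion} and Theorem~\ref{thm:standard}(2),
\begin{equation}\label{eq:crude}
 v_0=y,\qquad\|v_k\|\le c'_k\,a^k\|y\|,\quad\text{where }c'_k\coloneqq(n+1)^kk!\,c_k.
\end{equation}
Since $\kappa+1>p$, we can choose first an integer $L$ and then $\delta>0$ such that
\[
 x\coloneqq4L^{-1/p}\le\frac12,\qquad4x^{\kappa+1}\le\frac1{4L},\qquad\sum_{k=1}^\kappa c'_k\delta^k\le\frac1{4L}.
\]
Say that $\alpha>0$ is \emph{safe} if $\|\phi_{s,t}(y)\|\le2\|y\|$ for all triples of size at most $\alpha$. As the expansion is finite, \eqref{eq:crude} shows that some $\alpha>0$ is safe. It therefore suffices to prove that if $\alpha\le\delta$ is safe, then so is $2\alpha$.

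First consider a triple of size at most $x\alpha$. For complex $\zeta$ with $|\zeta|=1/x$, the triple $(\zeta y,s,t)$ has size at most $\alpha$. So the polynomial
\[
 \sum_k\zeta^kv_k=\zeta^{-1}\phi_{s,t}(\zeta y)
\]
has norm at most $2\|y\|$ on this circle, and Cauchy's inequality gives $\|v_k\|\le2x^k\|y\|$. Using this for $k>\kappa$ and~\eqref{eq:crude} for $k\le\kappa$, we get
\begin{equation}\label{eq:step}
 \|\phi_{s,t}(y)\|\le\Big(1+\sum_{k=1}^\kappa c'_k\delta^k+4x^{\kappa+1}\Big)\|y\|\le\Big(1+\frac1{2L}\Big)\|y\|.
\end{equation}

Now consider a triple of size at most $2\alpha$. Split $[s,t]$ into $L$ pieces by Lemma~\ref{lem:split}, and follow the flow through them in order. If a step starts at a point of norm at most $2\|y\|$, then it has size at most $2L^{-1/p}\cdot2\alpha=x\alpha$, so~\eqref{eq:step} applies to it. By induction, the norm after $i\le L$ steps is at most $(1+\frac1{2L})^i\|y\|\le\sqrt e\,\|y\|\le2\|y\|$. Thus $2\alpha$ is safe.
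\end{proof}

\subsection{Boundedness and Convergence}
Everything we need about the Picard iterations now follows by choosing the norm.

\begin{theorem}\label{thm:picard}
The pair $\cN(\mu)=\delta/(1+\mu)$, $\cM(\mu)=2$ is admissible. Moreover, every admissible pair has the following properties.
\begin{enumerate}
\item There are $\tV$-valued polynomials $g_{r,J}$ such that $\bY_\bt(r)_T=\sum_{|J|<2^r}g_{r,J}(\bt)\,\bX^J_{0,T}$ for all $r\ge0$, $\bt\in\Theta$ and $\bX\in\Omega_{\cN(\|\bt\|)}$.
\item For all $\mu>0$ and $\lambda>1$, there is a constant $K$ such that
\[
 \|\bY_\bt(r)_t-(\bY_\bt)_t\|\le K\lambda^{-r}\quad\text{for all }\|\bt\|\le\mu,\ \bX\in\Omega_{\cN(\|\bt\|)},\ r\ge0,\ t\in[0,T].
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By density and the continuity statements in Theorem~\ref{thm:standard}, it is enough to prove each claim for $X$ of bounded variation.

By~\eqref{eq:G}, $\|y\|_{\max}\coloneqq\max_r\|y_r\|$ is a $(1+\|\bt\|)$-norm. If $d_p(\bX,\zero)<\delta/(1+\|\bt\|)$, then Theorem~\ref{thm:doubling} with $y=(\one,\ldots,\one)$ gives $\|Z_t\|_{\max}\le2$ for all $t$ and $R$. By~\eqref{eq:agree}, the stated pair is admissible.

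Now take any admissible pair and $\bX\in\Omega_{\cN(\|\bt\|)}$. By~\eqref{eq:agree}, we have $\bY_\bt(r)=Z(r)$, so (1) is the last component of Lemma~\ref{lem:expansion} with $R=r$ and $y=(\one,\ldots,\one)$.

For (2), put $[y]\coloneqq\max_{0\le r\le R}\lambda^r\|y_r-y_{r-1}\|$. The identity
\[
 G_j(y_r,z_r)-G_j(y_{r-1},z_{r-1})=G_j(y_r-y_{r-1},z_r)+G_j(y_{r-1},z_r-z_{r-1})
\]
and~\eqref{eq:G} give $[\Gamma_j(y,z)]\le\lambda(1+\mu)\big([y]\,\|z\|_{\max}+\|y\|_{\max}[z]\big)$. Hence, for \emph{every} $\eta>0$,
\[
 \|y\|_\eta\coloneqq\max\{\|y\|_{\max},\,\eta[y]\}\quad\text{is a $b$-norm with }b\coloneqq2\lambda(1+\mu).
\]
Let $M_0\coloneqq\cM(0)$, so that $\|Z_t\|_{\max}\le M_0$ for all $t$. By Lemma~\ref{lem:split}, we can split $[0,T]$ into $\ell\coloneqq\lceil(bM_0\cN(0)/\delta)^p\rceil$ pieces on which $bM_0h\le\delta$. Let $s$ be the left endpoint of a piece, and let $t$ lie in that piece. We have $[Z_s]\ge\|Z(0)_s\|=1$, so we may take $\eta\coloneqq M_0/[Z_s]$, for which $\|Z_s\|_\eta=M_0$. Theorem~\ref{thm:doubling} then gives $\eta[Z_t]\le2M_0$, that is,
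\[
 [Z_t]\le2[Z_s].
\]
Since $[Z_0]=1$, it follows that $[Z_t]\le2^\ell$ on $[0,T]$. As $\ell$ does not depend on $R$, this means that
\[
 \|\bY_\bt(r)_t-\bY_\bt(r-1)_t\|\le2^\ell\lambda^{-r}\quad\text{for all }r\ge1.
\]
So the iterations converge uniformly. Passing to the limit in~\eqref{eq:picard} shows that their limit is the solution $\bY_\bt$, and (2) holds with $K=2^\ell/(\lambda-1)$.
\end{proof}

\section{Expected Signature Matching}\label{sec:esmm}

We now let the driving signal be random, recall the estimator of~\cite[Section 5]{SGRL}, and prove the main theorem.

\subsection{The Estimator}
Fix an admissible pair and $\xi>0$, and let $\bX$ be a random element of $G\Omega_p(U)$ with any law. Split $\Theta=\Theta^{\rm kn}\oplus\R^d$ into known and unknown parameters. The known part $\theta^{\rm kn}_0$ is fixed, and we write $\bt=(\theta^{\rm kn}_0,\theta)$ for $\theta\in\R^d$. Set
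\[
 \Theta_\xi\coloneqq\{\theta\in\R^d:\cN(\|\bt\|)\ge\xi\},\qquad E_\xi\coloneqq\{\bX\in\Omega_\xi\}.
\]
Choose words $I_1,\ldots,I_d$ of length at most $q$ in $\{0,\ldots,m\}$, and let $\pi:\tV\to\R^d$ select the corresponding coordinates. For $\theta\in\Theta_\xi$, define
\[
 P_r(\theta)\coloneqq\E\big[\pi(\bY_\bt(r)_T)\,\chi_{E_\xi}\big],\qquad P(\theta)\coloneqq\E\big[\pi((\bY_\bt)_T)\,\chi_{E_\xi}\big].
\]
Both integrands are bounded by $\cM(0)$, by admissibility and Theorem~\ref{thm:picard}(2). By Theorem~\ref{thm:picard}(1), $P_r$ is a polynomial whose coefficients are determined by the restricted expected signature $(\E[\bX^J_{0,T}\,\chi_{E_\xi}])_J$. These expectations are finite by Theorem~\ref{thm:standard}(2).

Let $\theta_0\in\Theta_\xi$ be the true parameter, and let $\widehat P_N$ be the mean of the first $N$ terms in a sequence of independent samples of $\pi((\bY_{\bt_0})_T)\,\chi_{E_\xi}$. The method estimates $\theta_0$ by solving the polynomial system
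\begin{equation}\label{eq:esmm}
 P_r(\theta)=\widehat P_N.
\end{equation}

\subsection{Consistency}
We use the constants of~\cite{SGRL}: $\rho>1$ is fixed, $\beta>0$ is the constant depending on $p$ in~\cite[Theorem 3.7]{LCL}, and $C\coloneqq\max_{1\le i\le\kappa}(\beta\,(i/p)!)^{p/i}$. As there, $B_\varepsilon(\theta_0)$ is the open ball for $\|\cdot\|_\infty$, and differentiability at $\theta_0$ includes that $\theta_0$ is interior to $\Theta_\xi$.

\begin{theorem}[{\cite[Theorem 5.11]{SGRL}}]\label{thm:main}
Assume that $P$ is differentiable at $\theta_0$ and that its Jacobian $H\coloneqq\mathrm J_P(\theta_0)$ is invertible. With probability one, every $\varepsilon>0$ admits integers $N_0$ and $r_0$ such that~\eqref{eq:esmm} has a root $\theta_{r,N}\in B_\varepsilon(\theta_0)$ whenever $N\ge N_0$ and $r\ge r_0$.

Moreover, there is $\varepsilon_0>0$ such that for $0<\varepsilon\le\varepsilon_0$, one may take $r_0$ to be the least positive integer with
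\begin{equation}\label{eq:r0}
 \rho^{-r_0}<\nu\varepsilon,\qquad\text{where}\quad\nu\coloneqq\frac{(1-\rho^{-1})\,\beta\,(1/p)!}{16\,C^{1/p}\,\xi\,\|H^{-1}\|_\infty}.
\end{equation}
Apart from the fixed data of the model, $\varepsilon_0$ depends only on $\theta_0$, the words $I_1,\ldots,I_d$, and the restricted expected signature of $\bX$.
\end{theorem}
\begin{proof}
Let $\Lambda\coloneqq\|H^{-1}\|_\infty$. Choose a closed ball $D\subset\Theta_\xi$ about $\theta_0$, of radius $\varepsilon_1>0$, on which
\begin{equation}\label{eq:diff}
 \|P(\theta)-P(\theta_0)-H(\theta-\theta_0)\|_\infty\le\frac{\|\theta-\theta_0\|_\infty}{2\Lambda}.
\end{equation}
Put $u_r\coloneqq\sup_D\|P_r-P\|_\infty$. Taking expectations in Theorem~\ref{thm:picard}(2) with $\lambda=\rho^2$ shows that $K_0\coloneqq1+\sup_r\rho^{2r}u_r$ is finite. Define
\[
 \varepsilon_0\coloneqq\min\{\varepsilon_1,\ (4\Lambda K_0\nu^2)^{-1}\}.
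\]
This number is built from $\theta_0$, the polynomials $P_r$ and their limit $P$, so it has the stated dependence. It suffices to treat $\varepsilon\le\varepsilon_0$, since a root in $B_{\varepsilon_0}(\theta_0)$ also lies in every larger ball.

By the strong law of large numbers, $\widehat P_N\to P(\theta_0)$ on an event of probability one. On this event, choose $N_0$ such that $2\Lambda\|\widehat P_N-P(\theta_0)\|_\infty<\varepsilon/2$ for $N\ge N_0$. For $r\ge r_0$, \eqref{eq:r0} gives $2\Lambda u_r\le2\Lambda K_0\nu^2\varepsilon^2\le\varepsilon/2$. For such $N$ and $r$, we therefore have
\[
 \Delta\coloneqq2\Lambda\big(u_r+\|\widehat P_N-P(\theta_0)\|_\infty\big)<\varepsilon\le\varepsilon_1.
\]
Consider the continuous map $\Psi(\theta)\coloneqq\theta-H^{-1}(P_r(\theta)-\widehat P_N)$. If $\|\theta-\theta_0\|_\infty\le\Delta$, then by~\eqref{eq:diff},
\[
 \|\Psi(\theta)-\theta_0\|_\infty\le\Lambda\Big(\|P(\theta)-P(\theta_0)-H(\theta-\theta_0)\|_\infty+u_r+\|\widehat P_N-P(\theta_0)\|_\infty\Big)\le\frac\Delta2+\frac\Delta2.
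\]
So $\Psi$ maps the closed ball of radius $\Delta$ about $\theta_0$ into itself. By Brouwer's theorem, it has a fixed point there, and this point is a root of~\eqref{eq:esmm} in $B_\varepsilon(\theta_0)$.
\end{proof}

\begin{remark}
The value of $\nu$ plays no role in this proof, because $u_r$ decays faster than $\rho^{-r}$. In~\cite{SGRL}, it comes from the first inequality of Proposition~4.1, which bounds $\bY_\bt(r+1)-\bY_\bt(r)$ by $\rho^{-r}d_p(\bX,\zero)$ times a constant independent of $\bt$. We neither use nor claim that inequality, and at $r=0$ it needs a factor depending on $\bt$. Indeed, for $X_t=(\tau t,0,\ldots,0)$ with any $\tau>0$, we have $d_p(\bX,\zero)=\tau T$, while $\|\bY_\bt(1)_T-\bY_\bt(0)_T\|\ge|\theta_{1,0}^\emptyset|\,\tau T$. Theorem~\ref{thm:main} shows that the stated value of $r_0$ is valid all the same.
\end{remark}

\appendix

\section{Notation}\label{apx:notation}
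\begin{center}\small
\begin{tabular}{lll}
\toprule
Symbol & Meaning & Section\\
\midrule
$\kappa$, $h(s,t)$ & $\lfloor p\rfloor$, and the size of the driving signal on $[s,t]$ & \ref{sec:prelim}\\
$\Omega_\xi$ & open ball of radius $\xi$ in $G\Omega_p(U)$ & \ref{sec:prelim}\\
$G_j$ & bilinear maps defining the lifted equation & \ref{sec:picard}\\
$\cN$, $\cM$ & noise threshold and cutoff radius & \ref{sec:picard}\\
$\Gamma_j$, $\phi_{s,t}$ & bilinear maps and flow for the iterations $0,\ldots,R$ & \ref{sec:picard}\\
$P$, $P_r$, $\widehat P_N$ & exact, approximate and empirical restricted moments & \ref{sec:esmm}\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of Lemmas}\label{apx:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
By Theorem~\ref{thm:standard}(1), the function $u\mapsto h(s,u)^p$ is continuous, non-decreasing, and zero at $s$. So we can choose $s=t_0\le\cdots\le t_L=t$ with $h(s,t_i)^p=\frac iL\,h(s,t)^p$. Superadditivity then gives $h(t_{i-1},t_i)^p\le h(s,t_i)^p-h(s,t_{i-1})^p=h(s,t)^p/L$.
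\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
Define $f_\emptyset(y)\coloneqq y$, and let $f_{(j,J)}(y)$ be the derivative of $f_J$ at $y$ in the direction $\Gamma_j(y,y)$. By a \emph{product of degree $k$}, we mean an expression formed from $k$ copies of $y$ by $k-1$ applications of the maps $\Gamma_j$, such as $\Gamma_0(\Gamma_1(y,y),y)$ for $k=3$. By the Leibniz rule, differentiating it in the direction $\Gamma_j(y,y)$ gives $k$ products of degree $k+1$. Hence $f_J(y)$ is a sum of $|J|!$ products of degree $|J|+1$. This proves the polynomiality, the homogeneity and the norm bound.

If either argument of $\Gamma_j$ vanishes in its first $i\ge0$ components, then the value vanishes in its first $i+1$ components. So a product in which the maps are nested more than $R$ deep is zero. Every other product has degree at most $2^R$, and therefore $f_J=0$ for $|J|\ge2^R$.

Finally, the chain rule gives
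\[
 f_J(\phi_{s,t}(y))=f_J(y)+\sum_{j=0}^n\int_s^tf_{(j,J)}(\phi_{s,u}(y))\,dX^j_u.
\]
Start from $J=\emptyset$ and substitute this identity into its own integrands repeatedly. After $2^R$ steps the remainder vanishes, which leaves the stated expansion.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} J.~Aitchison and S.~D.~Silvey. Maximum-likelihood estimation of parameters subject to restraints. \emph{Ann. Math. Statist.}, 29:813--828, 1958.

\bibitem{BZ} F.~Baudoin and X.~Zhang. Taylor expansion for the solution of a stochastic differential equation driven by fractional Brownian motions. arXiv:1112.2760, 2011.

\bibitem{BGLY} Y.~Boutaib, L.~G.~Gyurk\'o, T.~Lyons, and D.~Yang. Dimension-free Euler estimates of rough differential equations. arXiv:1307.4708, 2013.

\bibitem{CST} C.~Cuchiero, S.~Svaluto-Ferro, and J.~Teichmann. Signature SDEs from an affine and polynomial perspective. arXiv:2302.01362, 2023.

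\bibitem{Davie} A.~M.~Davie. Differential equations driven by rough paths: an approach via discrete approximation. \emph{Appl. Math. Res. Express}, Art. ID abm009, 2008.

\bibitem{FZ} Q.~Feng and X.~Zhang. Taylor expansions and Castell estimates for solutions of stochastic differential equations driven by rough paths. arXiv:1209.4624, 2012.

\bibitem{Fliess} M.~Fliess. Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives. \emph{Bull. Soc. Math. France}, 109:3--40, 1981.

\bibitem{FV} P.~K.~Friz and N.~B.~Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.

\bibitem{LCL} T.~Lyons, M.~Caruana, and T.~L\'evy. \emph{Differential Equations Driven by Rough Paths}. Lecture Notes in Mathematics 1908. Springer, 2007.

\bibitem{LQ} T.~Lyons and Z.~Qian. \emph{System Control and Rough Paths}. Oxford University Press, 2002.

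\bibitem{LY} T.~Lyons and D.~Yang. The theory of rough paths via one-forms and the extension of an argument of Schwartz to rough differential equations. arXiv:1503.06175, 2015.

\bibitem{PL} A.~Papavasiliou and C.~Ladroue. Parameter estimation for rough differential equations. \emph{Ann. Statist.}, 39:2047--2073, 2011.

\bibitem{SGRL} P.~Semnani, V.~Guan, E.~Robeva, and D.~Lee. Path-dependent SDEs: solutions and parameter estimation. arXiv:2505.22646, 2025.

\end{thebibliography}

\end{document}
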